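# A BACKWARD STABLE METHOD OF ABS TYPE WITH THE LEADING COST OF GAUSSIAN ELIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic modification of the implicit LU method of the ABS class is given. It reads each equation once, performs $(2/3+o(1))n^3$ operations and stores $(1/4+o(1))n^2$ numbers. In the standard floating point model with unit roundoff $u$, its row-wise backward error is at most $n^{3/2+o(1)}u$ for every nonsingular system, provided that this bound does not exceed 1. No growth factor or condition number occurs. The constant $1/4$ is optimal for one-pass solvers of high accuracy. A second lower bound limits the improvement of the lower order terms by methods of the same design.

*Key words and phrases:* ABS methods, implicit LU method, backward error analysis, growth factor, one-pass algorithm.

## 1. Introduction

We consider the solution in floating point arithmetic of

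$$A^Tx=b\qquad (A=[a_1,\ldots,a_n]\in R^{n\times n},\ n\ge2) \tag{1.1}$$

with $A$ nonsingular. The unscaled ABS methods of Abaffy *et al.* (1984) take the equations one at a time:

Set $x_0=0$, $H_1=I$.

For $k=1,\ldots,n$

Choose $z_k,w_k$ so that the denominators are nonzero and compute

$$p_k=H_k^Tz_k,\qquad x_k=x_{k-1}-p_k(a_k^Tx_{k-1}-b_k)/(a_k^Tp_k), \tag{1.2}$$

$$H_{k+1}=H_k-H_ka_kw_k^TH_k/(w_k^TH_ka_k) \tag{1.3}$$

end for.

Extending Broyden (1985), Galantai (1991) showed that an error in an iterate is amplified by at most the condition number of $A$, whatever the parameters are. His estimate for an error in $H_k$, however, involves quantities for which there is no a priori bound. It is here that the methods differ.

In Huang's method ($z_k=w_k=a_k$) the $H_k$ are orthogonal projectors, but the method is expensive. The implicit LU method ($z_k=w_k=e_k$) and its pivoted form, the implicit LX method, need only about $2n^3/3$ operations and $n^2/4$ storage locations. For this reason Spedicato *et al.* (2001) regard implicit LX as the most efficient general solver that does not use fast matrix multiplication. Its stability, like that of Gaussian elimination, depends on a growth factor; see Dekker *et al.* (1997) for the equivalent Gauss–Huard algorithm. If $A^T$ is unit upper triangular with all entries above the diagonal equal to $-1$, and ties go to the first index, then $H_{k+1}$ has entries of modulus $2^{k-1}$ for $1\le k<n$.

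The question is whether this efficiency can be combined with stability for every matrix. The known remedies give up something.

- Householder's method is always backward stable, but takes $4n^3/3$ operations (Higham (2002)).
- For complete pivoting the worst case bound is quasi-polynomial (Wilkinson (1961)). See Shah and Urschel (2026) for the present state of the growth problem.
- Random perturbations and random rotations give polynomial bounds, with some probability of failure (Sankar *et al.* (2006), Urschel (2026)).
- The stable algorithms of Demmel *et al.* (2007) take $o(n^3)$ operations, but use fast matrix multiplication and hold the whole matrix.
- The closest deterministic result is that of Khabou *et al.* (2013). With $q$ panels, their block elimination has relative overhead of order $1/q$ and a growth bound $n^{O(q)}$. That bound ceases to be polynomial when the overhead tends to zero.

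We answer the question affirmatively, to leading order. For each integer $q\ge2$ we construct a deterministic one-pass method, using only vector operations, with at most

$$\left(\frac23+\frac{13}{3q}\right)n^3+O(n^2)\ \text{ operations},\qquad \left(\frac14+\frac1q\right)n^2+O(n)\ \text{ stored numbers}. \tag{1.4}$$

Barring overflow and underflow, its row-wise backward error is at most

$$\eta=C_1(2q)^{q+1}n^{3/2}u\log n \tag{1.5}$$

whenever $\eta\le1$, where $C_1$ is an absolute constant. The exponent of $n$ does not depend on $q$, so $q$ may tend to infinity slowly. The result is asymptotic: the factor $(2q)^{q+1}$ is large, and no practical advantage is claimed. We also show that the constant $1/4$ is optimal at high accuracy, and that in methods of this design polynomial growth forces $q=O(\log^2n)$.

The method precedes each elimination by a short reflection, and treats by a full reflection any stored row that has become large. A volume argument shows that full reflections are rare. Counting corrections by a determinant is an idea of Knuth (1985) and of Gu and Eisenstat (1996). Mixtures of LU and QR steps were studied by Faverge *et al.* (2015). The new point is that the short reflections make the loss of volume per equation independent of $n$, so that the orthogonal work is a vanishing fraction of the total for every input.

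Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $C,c$ are positive absolute constants which may change from line to line.

## 2. A stabilized implicit LU method

After $k$ equations the method holds an orthogonal matrix $Q$, stored as a product, a *tableau* $M=[I_k\ \ T]\in R^{k\times n}$ with rows $m_1,\ldots,m_k$, and a vector $f\in R^k$. In exact arithmetic the first $k$ equations are equivalent to

$$MQ^Tx=f. \tag{2.1}$$

For a row index $i$ and a set $J$ of columns, the operation Pivot$(i,J)$ has two parts.

(a) Take the Householder reflection on the columns $J$ which maps the part of $m_i$ in $J$ to $(\alpha,0,\ldots,0)$. Let $G$ be this reflection followed by the interchange of columns $\min J$ and $i$. Replace $M$ by $MG$ and $Q$ by $QG$. In row $i$, the entries $\alpha,0,\ldots,0$ are assigned directly.

(b) Divide $(m_i,f_i)$ by $\alpha$. For each $l\ne i$, subtract $M_{li}$ times the result from $(m_l,f_l)$.

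Entries known to be 0 or 1 need not be computed, and the identity block is not stored. Put $\lambda=\sqrt{2q}$, and let $\tau$ be the least power of 2 with $\tau\ge\lambda^q$.

**Algorithm S.** Set $Q=I$, and let $M$ and $f$ be empty.

For $k=1,\ldots,n$

1. Compute $(\xi^T,\zeta^T)=a_k^TQ$, where $\xi\in R^{k-1}$, and
$$r^T=\zeta^T-\xi^TT,\qquad \beta=b_k-\xi^Tf. \tag{2.2}$$
If the computed $r$ is zero, set $r_1=u\|a_k\|_\infty$. Append the row $(0,r^T)$ to $M$ and the entry $\beta$ to $f$.
2. Split the columns $k,\ldots,n$ into at most $q$ intervals of length at most $\lceil(n-k+1)/q\rceil$. Let $J$ be an interval on which the new row has the largest norm. Perform Pivot$(k,J)$. We call this a *short pivot*.
3. If $q$ divides $k$, examine $i=1,\ldots,k$ in turn. Whenever $\|m_i\|>\tau$, perform Pivot$(i,\{i\}\cup\{k+1,\ldots,n\})$. We call this a *long pivot*.

end for.

Return $\hat x=Qf$.

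The tests use computed norms, and the norm which selects a pivot also serves as $|\alpha|$. Each pivot leaves $M$ in the form $[I_k\ \ T]$. A long pivot turns row $i$ into $e_i^T$.

The connection with (1.2) and (1.3) is given, in exact arithmetic, by

$$x_k=Q\begin{bmatrix}f\\0\end{bmatrix},\qquad H_{k+1}=Q\begin{bmatrix}0&0\\-T^T&I\end{bmatrix}Q^T. \tag{2.3}$$

This $H_{k+1}$ is the projector along the span of $a_1,\ldots,a_k$ onto the orthogonal complement of the first $k$ columns of $Q$. Without step 3, Algorithm S is therefore the ABS method with $z_k=w_k=Qe_k$. A long pivot revises one direction in the span of the parameters already chosen.

We now fix the arithmetic. Each elementary operation and square root has relative error at most $u$, and there is no overflow or underflow. Sums are formed by pairwise summation, which does not change the operation count. Then there is a number $\varepsilon=Cu\log n\ge u$ such that the following facts hold when $\varepsilon$ is small.

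- The error in a computed inner product $v^Tw$ is at most $\varepsilon|v|^T|w|$. A computed norm has relative error at most $\varepsilon$.
- Let $P$ be the exact Householder reflection determined by a nonzero floating point vector, with the usual choice of sign. Applying its computed representation to $v$ gives $Pv$ with an error of norm at most $\varepsilon\|v\|$.

See Higham (2002), Sections 3.1 and 4.2 and Lemmas 19.1 and 19.2. The dimension enters those lemmas only through the error of an inner product.

Put

$$K=8(2q)^q,\qquad \mu=\varepsilon\lambda K\sqrt n .$$

In Sections 2 and 3 we assume that

$$n\mu\le c_0, \tag{2.4}$$

where $c_0$ is a sufficiently small absolute constant. From now on $M$, $f$ and $\alpha$ are the computed quantities, while $G$ is the exactly orthogonal matrix determined by the computed row.

LEMMA 2.1. *Suppose that a pivot in row $i$ changes $(M,f)$ into $(M',f')$. There is a matrix $L$, equal to the identity outside column $i$, with $L_{ii}=\alpha$ and $|L_{li}|\le2\|m_l\|$ for $l\ne i$, such that*

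$$MG=LM'+E,\qquad f=Lf'+\psi . \tag{2.5}$$

*The rows of $E$ and the entries of $\psi$ satisfy*

$$\|E_i\|\le3\varepsilon\|m_i\|,\qquad |\psi_i|\le\varepsilon|f_i|,$$

$$\|E_l\|\le C\varepsilon\lambda\|m_l\|,\qquad |\psi_l|\le3\varepsilon(|f_l|+|f'_l|)\qquad(l\ne i).$$

*For a short pivot,*

$$\|m_i\|\le1.1\sqrt q\,|\alpha|,\qquad \|m_i'\|\le\lambda,\qquad \|m_l'\|\le\lambda\|m_l\|\quad(l\ne i).$$

*For a long pivot,*

$$\|m_i\|\le1.1|\alpha|,\qquad \|m_i'\|=1,\qquad \|m'_l\|\le(1+\varepsilon)\|m_l\|\quad(l\ne i).$$

PROOF. Let $v_l$ be the rows computed in part (a). Then $\|v_l-m_lG\|\le\varepsilon\|m_l\|$ for every $l$, including $l=i$. Let $L_{li}$ be the $i$-th entry of $v_l$.

The bounds on $\|m_i\|/|\alpha|$ follow from the choice of $J$ and the accuracy of computed norms. Since $m_i'$ and $f_i'$ come from one division per entry, we obtain the bounds on $E_i$ and $\psi_i$. We also obtain $\|m_i'\|\le1.2\sqrt q$.

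Let $l\ne i$. The $i$-th entry of $m_i'$ is 1. If a tilde denotes deletion of the $i$-th entry, the Cauchy–Schwarz inequality gives

$$\|v_l-L_{li}m_i'\|\le\|\tilde v_l\|+|L_{li}|\,\|\tilde m_i'\|\le\|v_l\|\,\|m_i'\| .$$

The rounding error in forming this row is at most $4u\|v_l\|\|m_i'\|$. This proves the bound on $E_l$, and the bound on $m_l'$ for a short pivot. In a long pivot, $m_l'$ is just $v_l$ with its $i$-th entry replaced by zero.

Finally, $f_l'=(f_l-L_{li}f_i'(1+\delta_1))(1+\delta_2)$ with $|\delta_1|,|\delta_2|\le u$. Solving for $L_{li}f'_i$ gives the bound on $\psi_l$. ∎

LEMMA 2.2. *After every pivot, all rows of the tableau have norm at most $K$. The number $X_k$ of long pivots made while treating the first $k$ equations is at most $k/q$.*

PROOF. One execution of step 3 contains at most $n$ pivots, and $(1+\varepsilon)^n/(1-\varepsilon)\le2$. Just after a row has been examined and, if necessary, treated, its norm is at most $\tau/(1-\varepsilon)$. Hence all rows have norm at most $2\tau$ at the end of step 3. During the first $q$ short pivots, or the $q$ that follow an execution of step 3, all norms stay below $2\tau\lambda^q$. During the next step 3 they stay below $4\tau\lambda^q\le K$.

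For the second assertion put $\operatorname{vol}M=\det(MM^T)^{1/2}$, with value 1 for the empty matrix. A tableau $M'$ contains an identity block. Therefore $\operatorname{vol}M'\ge1$, and its pseudoinverse $M'^+$ has norm at most 1.

Consider one pivot, and let $Z=L^{-1}E$. Its rows are $Z_i=E_i/\alpha$ and $Z_l=E_l-L_{li}Z_i$. By Lemma 2.1 and (2.4),

$$\sum_l\|Z_l\|\le Cn\varepsilon\lambda K\le1/11 .$$

The sum of the moduli of the eigenvalues of $ZM'^+$ is at most its trace norm, and hence at most $1/11$. Thus $|\det(I+ZM'^+)|\ge10/11$. By (2.5), the Cauchy–Binet formula and the Cauchy–Schwarz inequality,

$$\frac{\operatorname{vol}M}{|\alpha|}=\operatorname{vol}(M'+Z)\ge\frac{|\det((M'+Z)M'^T)|}{\operatorname{vol}M'}\ge\frac{10}{11}\operatorname{vol}M' . \tag{2.6}$$

Appending a row multiplies the volume by at most the norm of that row. So steps 1 and 2 together multiply it by at most $\theta=1.21\sqrt q$. In a long pivot $|\alpha|>\tau$, and (2.6) shows that the volume is divided by at least $\tau/1.1\ge\theta^q$. Consequently $1\le\theta^{\,k-qX_k}$. ∎

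In particular, the matrices (2.3) satisfy $\|H_{k+1}\|_F\le K\sqrt n$. This may be compared with the least possible value $\sqrt{n-k}$ for a projector of the same rank (Galantai (1991), Lemma 2.1).

We count additions, multiplications, divisions, square roots and comparisons of floating point numbers. The computation (2.2) and part (b) of the short pivot each take $2k(n-k)+O(n)$ operations. Their total is $2n^3/3+O(n^2)$.

A long pivot made at equation $k$ has length $n-k+1$, so the lengths of the long pivots add up to $\sum_kX_k$. The total length of all reflections is therefore

$$S\le\sum_{k=1}^n\lceil k/q\rceil+\sum_{k=1}^nX_k\le n^2/q+2n. \tag{2.7}$$

A reflection of length $s$ is applied to the other rows then present, to each later equation, and to the final vector. These are $n$ applications of at most $4s$ operations each, giving $4n^3/q+O(n^2)$ in all.

The tests in step 3 take $\sum_{q\mid k}(2k(n-k)+O(n))\le n^3/(3q)+O(n^2)$ operations. All remaining work is $O(n)$ per pivot. The storage consists of $T$, which has at most $n^2/4$ entries, the reflections, and $O(n)$ further numbers. We have proved the following result.

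THEOREM 2.1. *Under (2.4), Algorithm S does not break down, reads each equation once, and obeys the bounds (1.4) in floating point arithmetic. The implied constants are independent of $q$, $A$ and $b$.*

## 3. Backward error analysis of the method

Number the pivots $j=1,\ldots,N$, where $N\le3n/2$ by Lemma 2.2. Let $(M^{(j)},f^{(j)})$ be the result of pivot $j$, and put $Q_j=G_1\cdots G_j$, $Q_0=I$. Note that $M^{(N)}=I_n$. Define

$$y=f^{(N)},\qquad y_j=Q_j^TQ_Ny,\qquad \rho_j=M^{(j)}y_j-f^{(j)},\qquad \Phi=\max_j\|f^{(j)}\| .$$

Thus $\rho_j$ is the residual of the final solution in the $j$-th tableau. We have $\rho_N=0$ and $\|y_j\|=\|y\|$.

Apply (2.5), omitting the appended row in the case of a short pivot. Since $\|M^{(j-1)}\|_F\le K\sqrt n$, we get

$$M^{(j-1)}G_j=L_jM^{(j)}+E^{(j)},\qquad f^{(j-1)}=L_jf^{(j)}+\psi^{(j)}, \tag{3.1}$$

with $\|E^{(j)}\|\le C\mu$ and $\|\psi^{(j)}\|\le C\varepsilon\Phi$. As $y_{j-1}=G_jy_j$, it follows that

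$$\rho_{j-1}=L_j\rho_j+E^{(j)}y_j-\psi^{(j)} . \tag{3.2}$$

Multiplying the norms of the $L_j$ would give an exponential bound. The identity block in the tableau lets us avoid this.

LEMMA 3.1. *We have $\Phi\le4K\sqrt n\|y\|$. Moreover, for every $s$ and every vector $w$,*

$$|w^T\rho_s|\le Cn\mu\,\|w^TM^{(s)}\|\,\|y\| . \tag{3.3}$$

PROOF. Put $\omega_s=w$ and $\omega_j=L_j^T\omega_{j-1}$ for $j>s$. Let $\gamma_j=\|\omega_j^TM^{(j)}\|$. The identity block gives $\|\omega_j\|\le\gamma_j$. By (3.1),

$$\gamma_j\le\gamma_{j-1}+\|\omega_{j-1}\|\,\|E^{(j)}\|\le(1+C\mu)\gamma_{j-1}.$$

Hence $\|\omega_j\|\le2\gamma_s$ for all $j\ge s$, by (2.4). Summing (3.2), we find

$$|w^T\rho_s|=\Big|\sum_{j>s}\omega_{j-1}^T(E^{(j)}y_j-\psi^{(j)})\Big|\le Cn\gamma_s(\mu\|y\|+\varepsilon\Phi). \tag{3.4}$$

If $\Phi>0$, use this with an index $s$ for which $\|f^{(s)}\|=\Phi$ and with $w=f^{(s)}/\Phi$. Then $\gamma_s\le K\sqrt n$, and (2.4) gives

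$$\Phi=w^TM^{(s)}y_s-w^T\rho_s\le2K\sqrt n\|y\|+\Phi/2 .$$

This proves the first assertion. In particular $\varepsilon\Phi\le4\mu\|y\|$, and (3.4) becomes (3.3). ∎

Now fix an equation $a^Tx=b_k$, where $a=a_k$, and let $s$ be the number of its short pivot. The vector $(\xi,\zeta)$ computed in step 1 differs from $Q_{s-1}^Ta$ by at most $Cn\varepsilon\|a\|$. Its norm is therefore at most $2\|a\|$.

In (2.2), the error in $r$ is at most $C\mu\|a\|$, including the possible replacement of a zero vector. The error in $\beta$ is at most $\varepsilon(|b_k|+2\|a\|\Phi)$. Also

$$\|r\|\le CK\sqrt n\|a\|,\qquad |\beta|\le C(|b_k|+\|a\|\Phi). \tag{3.5}$$

Let $(M,f)$ be the pair at the end of step 1, and put $v^T=(\xi^T,1)$. The preceding estimates say that

$$\|a^TQ_{s-1}-v^TM\|\le Cn\mu\|a\|,\qquad |b_k-v^Tf|\le C\varepsilon(|b_k|+\|a\|\Phi).$$

Take $L$, $E$ and $\psi$ from (2.5) for pivot $s$. Lemma 2.1 and (3.5) give

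$$\|v^TE\|\le C\mu\|a\|,\qquad |v^T\psi|\le C\varepsilon(|b_k|+\|a\|\Phi).$$

With $w=L^Tv$, and using $\varepsilon\Phi\le4\mu\|y\|$, we obtain

$$\|a^TQ_s-w^TM^{(s)}\|\le Cn\mu\|a\|,\qquad |b_k-w^Tf^{(s)}|\le C\varepsilon|b_k|+C\mu\|a\|\|y\| .$$

In particular $\|w^TM^{(s)}\|\le2\|a\|$. Since $Q_sy_s=Q_Ny$, Lemma 3.1 yields

$$|a^TQ_Ny-b_k|\le Cn\mu\|a\|\|y\|+C\varepsilon|b_k| .$$

This implies $|b_k|\le3\|a\|\|y\|$, so the last term can be absorbed in the first. Finally, the computed $\hat x$ differs from $Q_Ny$ by at most $Cn\varepsilon\|y\|$. Therefore

$$|a_k^T\hat x-b_k|\le Cn\mu\,\|a_k\|\,\|\hat x\|\qquad(k=1,\ldots,n). \tag{3.6}$$

If $\hat x\ne0$, put $\Delta a_k=(b_k-a_k^T\hat x)\hat x/\|\hat x\|^2$. If $\hat x=0$, then (3.6) gives $b=0$, and we put $\Delta a_k=0$. For $C_1$ large enough, the condition $\eta\le1$ implies (2.4), and the factor $Cn\mu$ in (3.6) is at most $\eta$. This proves our main result.

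THEOREM 3.1. *Let $q\ge2$, and suppose that the number $\eta$ in (1.5) is at most 1. In the arithmetic of Section 2, for every system (1.1) with floating point data, Algorithm S obeys (1.4) and returns a vector $\hat x$ satisfying*

$$(a_k+\Delta a_k)^T\hat x=b_k,\qquad \|\Delta a_k\|\le\eta\|a_k\|\qquad(k=1,\ldots,n).$$

*For $q\sim\log n/(\log\log n)^2$, the method uses $(2/3+o(1))n^3$ operations and $(1/4+o(1))n^2$ storage locations, and $\eta=n^{3/2+o(1)}u$.*

If $x^*$ is the exact solution, it follows that

$$\|\hat x-x^*\|\le\eta\,\|A\|_F\|A^{-1}\|\,\|\hat x\| .$$

This is a bound of the kind given in Theorem 2.4 of Galantai (1991), but it covers all rounding errors, including those of the matrix update. For comparison, the backward error bound for Householder's method is $O(n^2u)$ with ordinary summation and $O(nu\log n)$ with pairwise summation.

## 4. Lower bounds for one-pass methods

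Quadratic storage bounds for one-pass linear algebra are known (Clarkson and Woodruff (2009), Dagan *et al.* (2019)). An encoding argument of the same general kind gives the constant needed here.

THEOREM 4.1. *Let $t$ be a positive integer. Consider a possibly randomized algorithm that reads the equations once, in order. Suppose that for every system (1.1) whose data are multiples of $2^{-t}$ in $[0,8]$, it returns with probability at least $2/3$ a vector $\hat x$ with*

$$\|A^T\hat x-b\|\le\frac{2^{-t}}{64n^4}\|A\|_F\|\hat x\| . \tag{4.1}$$

*Then it uses at least $\lfloor n^2/4\rfloor t-3$ bits of storage.*

PROOF. Let $k=\lfloor n/2\rfloor$, and take

$$A^T=\begin{bmatrix}I_k&T\\0&I_{n-k}\end{bmatrix},\qquad b=\begin{bmatrix}0\\z\end{bmatrix},\qquad x^*=\begin{bmatrix}-Tz\\z\end{bmatrix}.$$

Here the entries of $T$ are multiples of $2^{-t}$ in $[0,1)$, and $z\in\{1,\ldots,8\}^{n-k}$. We have $\|A\|_F\le n$, $\|A^{-1}\|\le n$ and $\|x^*\|\le8n^{3/2}$. Hence (4.1) implies first $\|\hat x\|\le2\|x^*\|$ and then $\|\hat x-x^*\|<2^{-t}/4$.

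Fix the random bits so that the algorithm succeeds for at least $2/3$ of the pairs $(T,z)$. Call $T$ good if it succeeds for more than $3/5$ of the vectors $z$. At least $1/6$ of the matrices $T$ are good.

Suppose that two distinct good matrices $T,T'$ leave the same memory state after $k$ equations. Their outputs then agree for every $z$. Thus $\|(T-T')z\|<2^{-t}/2$ for more than $1/5$ of the vectors $z$. But some entry of $T-T'$, say in column $j$, has modulus at least $2^{-t}$. With the other components fixed, at most one of the eight values of $z_j$ can satisfy the inequality. This is a contradiction, so there are at least $2^{tk(n-k)}/6$ memory states. ∎

Algorithm S attains (4.1) with mantissas of $t+O(\log n)$ bits. When $t/\log n\to\infty$, every one-pass solver of this accuracy needs $(1/4-o(1))n^2$ words of that length.

We turn to the lower order terms. A *deterministic pivot strategy* assigns to each independent sequence $a_1,\ldots,a_k$ a $k$-dimensional subspace $\mathcal W_k$ of $R^n$. For the ABS class, this is the span of $w_1,\ldots,w_k$. For Algorithm S in exact arithmetic, it is the span of the first $k$ columns of $Q$.

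Let $P_{\mathcal W}$ denote orthogonal projection onto $\mathcal W$. We say that the strategy has *growth at most $h$* if, for every nonsingular $A$ and every $k$,

$$\|v\|\le h\|P_{\mathcal W_k}v\|\qquad(v\in\operatorname{span}(a_1,\ldots,a_k)). \tag{4.2}$$

For $0<k<n$, this is equivalent to $\|H_{k+1}\|\le h$, where $H_{k+1}$ projects onto $\mathcal W_k^\perp$ along that span. The number of *revisions* is

$$\sum_k\big(\dim\mathcal W_{k-1}-\dim(\mathcal W_{k-1}\cap\mathcal W_k)\big).$$

It is zero for the ABS class proper. The proof of the next theorem was suggested by the ill-conditioning of random triangular matrices (Viswanath and Trefethen (1998)).

THEOREM 4.2. *Suppose that a deterministic pivot strategy has growth at most $h$, makes at most $X$ revisions on every input, and produces at most $2^B$ different sequences $(\mathcal W_1,\ldots,\mathcal W_n)$. Then*

$$(1+X+B/n)\log(2h)\ge cn .$$

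PROOF. Take $X$ to be an integer, and put $p=X+\lceil70B/n\rceil+1$, $d=3p$ and $m=\lfloor n/4\rfloor$. Since $h\ge1$, we may assume that $n$ is large and $p\le n/30$. Then $m-d\ge n/8$.

Set $\mathcal U_0=\{0\}$ and $\mathcal U_k=\mathcal U_{k-1}+\mathcal W_k$ for $k\le m$. If the dimension does not increase, add one direction by a fixed rule. The dimensions $n_k=\dim\mathcal U_k$ increase strictly and satisfy $n_k-n_l\le k-l+X$ for $l\le k$. In particular $n_m\le n/2$. At most $2^B$ such chains can occur.

Let $g_1,\ldots,g_m$ be independent standard Gaussian vectors in $R^n$. Fix one chain, and put

$$a_k=P_{\mathcal U_{k-1}^\perp}g_k . \tag{4.3}$$

These vectors are almost surely linearly independent. Write them as the rows of an $m\times n$ matrix $Z$, in an orthonormal basis adapted to the chain. The columns $z_j$ of $Z$ are stochastically independent. For $n_{k-1}<j\le n_k$, the column $z_j$ is standard Gaussian in the coordinate subspace $R^k\subset R^m$. For $j>n_m$, it is standard Gaussian in $R^m$.

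For $n_d\le j\le n_m$, let $\Pi_j$ be the orthogonal projector onto the orthogonal complement of $z_{n_d+1},\ldots,z_j$. Fix a $p$-element set $F\subset\{1,\ldots,d\}$. Let $\Delta_j$ be the Gram determinant of the vectors $\Pi_je_i$, $i\in F$. Initially $\Delta_{n_d}=1$.

Let $n_{k-1}<j\le n_k$ with $k>d$, and condition on the earlier columns. The vector $\Pi_{j-1}z_j$ is standard Gaussian in $\Pi_{j-1}R^k$. This space has dimension $D\le d+1$, because the columns $z_{n_{l-1}+1}$ with $d<l<k$ are almost surely linearly independent.

If $\Delta_{j-1}=0$, then $\Delta_j=0$. Otherwise $\Delta_j/\Delta_{j-1}$ is the squared sine of the angle between $\Pi_{j-1}z_j$ and a fixed $p$-dimensional subspace of $\Pi_{j-1}R^k$. It has the beta distribution with parameters $(D-p)/2$ and $p/2$, and is zero if $D=p$. Its $p$-th moment is

$$\prod_{i=0}^{p-1}\frac{D-p+2i}{D+2i}\le(4/5)^p .$$

There are at least $n/8$ steps. Apply Markov's inequality and sum over the at most $8^p$ sets $F$. We find that $\Delta_{n_m}\le0.9^{\,n/8}$ for every $F$, except with probability $8^p(8/9)^{pn/8}$.

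Assume that these inequalities hold. The numbers $\Delta_{n_m}$ are the principal $p\times p$ minors of the leading $d\times d$ block of $\Pi_{n_m}$. Their sum is the $p$-th elementary symmetric function of its eigenvalues. Hence the $p$-th largest eigenvalue of this block is at most

$$\delta^2=8\cdot0.9^{\,n/(8p)} .$$

The range of $\Pi_{n_m}$ has dimension at least $m-(n_m-n_d)\ge d-X\ge2p$. We can therefore choose an $m\times p$ matrix $Y$, with orthonormal columns in this range, whose first $d$ rows form a matrix of norm at most $\delta$. The choice depends only on $z_1,\ldots,z_{n_m}$.

We have $Y^Tz_j=0$ for $n_d<j\le n_m$, and $\|Y^Tz_j\|\le\delta\|z_j\|$ for $j\le n_d$. The sum $\sum_{j\le n_d}\|z_j\|^2$ is chi-square with at most $3pn$ degrees of freedom. Given $Y$, the sum $\sum_{j>n_m}\|Y^Tz_j\|^2$ is chi-square with at least $pn/2$ degrees of freedom. For $\nu$ degrees of freedom, the tail beyond $s\nu$ on either side of the mean has probability at most $(se^{1-s})^{\nu/2}$. Taking $s=4$ and $s=1/4$ gives

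$$\sum_{j\le n_m}\|Y^Tz_j\|^2\le12\delta^2pn,\qquad \sum_{j>n_m}\|Y^Tz_j\|^2\ge pn/8 . \tag{4.4}$$

For large $n$, the total probability of failure is at most

$$8^p(8/9)^{pn/8}+e^{-2pn}+e^{-pn/7}\le e^{-pn/100}<2^{-B}.$$

Thus some choice of $g_1,\ldots,g_m$ gives linear independence and (4.4) for all possible chains at once.

With this choice, supply the vectors (4.3) to the strategy one by one, using the chain that it actually produces, and complete them to a nonsingular matrix. The rows of $Y^TZ$ represent vectors in the span of $a_1,\ldots,a_m$. Since $\mathcal W_m\subset\mathcal U_m$, (4.2) and (4.4) give $pn/8\le12h^2\delta^2pn$. Hence $768h^2\ge(10/9)^{n/(8p)}$, which proves the theorem. ∎

COROLLARY 4.1. *Let $2\le q\le n$. Suppose that a deterministic rule starts with $Q=I$, multiplies $Q$ on the right by reflections as it reads each equation, and takes for $\mathcal W_k$ the span of the first $k$ columns of $Q$. Suppose that on every input the reflections have total length at most $5n^2/q$, and that at most $n/q$ of them act on a column whose index is below that of the current equation. If the growth is at most $h$, then*

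$$\log(nh)\ge c\sqrt q .$$

PROOF. Round the entries of each unit Householder vector to multiples of $1/(4hn^3)$, and use the exact reflections determined by the rounded vectors. Every partial product changes by at most $1/(2h)$. We obtain a deterministic strategy with growth at most $2h$.

Recording the supports, the entries and the times of the reflections takes $B\le C(n^2/q)\log(nh)$ bits. A reflection fixes a hyperplane, so it causes at most one revision. It causes none if it avoids the earlier columns. Thus $X\le n/q$, and Theorem 4.2 gives $(n/q)\log^2(nh)\ge cn$. ∎

An interchange is a reflection of length 2, so Algorithm S satisfies these restrictions by Lemma 2.2 and (2.7). It has polynomial growth for $q$ of order $\log n/\log\log n$. By Corollary 4.1, no deterministic one-pass choice of the reflections retains polynomial growth beyond $q=O(\log^2n)$. This restriction concerns methods of the present design. It is not a lower bound on the operation count of arbitrary solvers.

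## REFERENCES

Abaffy, J., Broyden, C. G. and Spedicato, E. (1984). A class of direct methods for linear systems, *Numer. Math.*, **45**, 361–376.

Broyden, C. G. (1985). On the numerical stability of Huang's and related methods, *J. Optim. Theory Appl.*, **47**, 401–412.

Clarkson, K. L. and Woodruff, D. P. (2009). Numerical linear algebra in the streaming model, *Proc. 41st ACM Symposium on Theory of Computing*, 205–214.

Dagan, Y., Kur, G. and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model, arXiv:1902.03498.

Dekker, T. J., Hoffmann, W. and Potma, K. (1997). Stability of the Gauss–Huard algorithm with partial pivoting, *Computing*, **58**, 225–244.

Demmel, J., Dumitriu, I. and Holtz, O. (2007). Fast linear algebra is stable, *Numer. Math.*, **108**, 59–91.

Faverge, M., Herrmann, J., Langou, J., Lowery, B., Robert, Y. and Dongarra, J. (2015). Mixing LU and QR factorization algorithms to design high-performance dense linear algebra solvers, *J. Parallel Distrib. Comput.*, **85**, 32–46.

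Galantai, A. (1991). Analysis of error propagation in the ABS class for linear systems, *Ann. Inst. Statist. Math.*, **43**, 597–603.

Gu, M. and Eisenstat, S. C. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.*, **17**, 848–869.

Higham, N. J. (2002). *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia.

Khabou, A., Demmel, J. W., Grigori, L. and Gu, M. (2013). LU factorization with panel rank revealing pivoting and its communication avoiding version, *SIAM J. Matrix Anal. Appl.*, **34**, 1401–1429.

Knuth, D. E. (1985). Semi-optimal bases for linear dependencies, *Linear and Multilinear Algebra*, **17**, 1–4.

Sankar, A., Spielman, D. A. and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.*, **28**, 446–476.

Shah, R. and Urschel, J. (2026). Entry growth in Gaussian elimination, arXiv:2608.19189.

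Spedicato, E., Bodon, E., Del Popolo, A. and Xia, Z. (2001). ABS algorithms for linear systems and optimization, arXiv:math/0105056.

Urschel, J. (2026). On the growth factor of random matrices, arXiv:2610.06785.

Viswanath, D. and Trefethen, L. N. (1998). Condition numbers of random triangular matrices, *SIAM J. Matrix Anal. Appl.*, **19**, 564–581.

Wilkinson, J. H. (1961). Error analysis of direct methods of matrix inversion, *J. Assoc. Comput. Mach.*, **8**, 281–330.
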